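# Nearly One Coded Copy Serves Linear Queries on Any Number of Fine Data Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sums over the batches of a data set are cheap to compute when the data is distributed batch by batch. Many algorithms need several partitions, or *layouts*, of the same data. The coded gradient descent of Lee et al. pays for two layouts with about two copies, and their coded shuffling pays for each new layout with communication. We show that, for weighted sums, nearly one coded copy suffices for any number of layouts.

Consider $N$ real numbers, $n$ workers, $0<\epsilon\le1$, and $P$ layouts in which every batch holds a sufficiently small fraction of the data (depending on $n$, $P$ and $\epsilon$). We construct a linear code that stores $(1+\epsilon)N$ numbers in total, tolerates an $\Omega(\epsilon)$ fraction of stragglers, and downloads $O(1/\epsilon)$ numbers per requested sum. The constants depend on neither $n$ nor $P$. As $P$ grows, every linear code with this storage must download $\Omega(\min\{n,1/\epsilon\})$ numbers per sum, and uncoded storage must download $\Omega(n)$. We also show that a sufficiently fine layout announced without notice can be installed by sending an arbitrarily small fraction of the data. Layouts and weights are public. We count stored and transmitted data values, and do not count arithmetic.

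## I. Introduction

The communication cost of a distributed computation depends on how its data is divided. If a matrix $\mathbf A$ is split by rows among $n$ workers, the master obtains $\mathbf A\mathbf x$ by downloading one number per output. With the same split, $\mathbf A^T\mathbf z$ costs $n$ numbers per output, since every worker contributes to every coordinate. The same conflict arises among the modes of a tensor, the grouping keys of a table, and successive shuffles of a data set.

Lee, Lam, Pedarsani, Papailiopoulos and Ramchandran [1] met this conflict in both halves of their work on coded machine learning. Their gradient descent keeps a row-coded and a column-coded version of the matrix, and they remark that this roughly doubles the storage. Their shuffling scheme keeps one assignment at a time and uses spare storage to make changing it cheaper. In both cases the cost grows with the number of layouts used.

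In this paper we ask whether that growth is necessary for linear computations. We show that it is not, provided the batches are sufficiently small and numerous. Keeping one copy per layout costs a factor of $P$ in storage, and keeping one uncoded copy costs a factor of $n$ in download. A code can reduce both factors to absolute constants at once.

### A. Overview of the Main Results

We begin with a toy example. Four workers hold six numbers $a_{ij}$, $1\le i<j\le4$, with $a_{ij}$ stored at workers $i$ and $j$. Every worker also stores the parity $\pi=\sum a_{ij}$. Then
$$a_{34}=(\pi-a_{12}-a_{13}-a_{14})-(a_{23}+a_{24}).$$
Worker 1 knows the first bracket and worker 2 knows the second. Inside a weighted sum, the pair $\{1,2\}$ can therefore act as if it held $a_{34}$. The same parity does this for all six numbers. With $2h$ workers and $h$ copies of each number, one parity serves $\binom{2h}{h}$ numbers, so a new layout needs very few parities.

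Two costs remain: each sum needs $h$ responses, and each number has $h$ copies. We remove the first by decoding many sums jointly. We remove the second by recursion, since keeping a few differently arranged copies is itself a problem with few layouts. The overheads of the recursion form a convergent product.

The main results are stated informally below.

**Theorem 1 (Coded layouts, informal).** *Weighted sums on any number of sufficiently fine layouts can be served from $1+\epsilon$ coded copies, with $O(1/\epsilon)$ downloaded numbers per sum and an $\Omega(\epsilon)$ fraction of stragglers. For $1/n\le\epsilon\le1$ and an unbounded number of layouts, this download is optimal among linear codes up to a constant factor.*

**Theorem 2 (Virtual shuffling, informal).** *For every $\delta>0$, essentially the same guarantees hold when sufficiently fine layouts arrive one at a time without notice. Each new layout costs at most $\delta N$ transmitted numbers, and multicast is not needed for them.*

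Section II reviews related work. Sections III and IV state and prove the formal versions of the two theorems, and Section V lists open problems.

## II. Related Work

### A. Coded Computation

The scheme of [1] computes $\mathbf A\mathbf x$ and $\mathbf A^T\mathbf z$ from any $k$ workers with minimal download. Each worker stores a fraction $2/k-1/k^2$ of the matrix. Dutta et al. [2] avoid the second encoding by coding a two-dimensional block partition (see also [3]). The two download overheads then multiply to at least the number of blocks. These schemes concern the rows and columns of a dense matrix, whereas our layouts are arbitrary in shape and number.

We use two known tools from this area. Ye and Abbe [4] showed that when each term of a vector-valued sum is known to many workers, each worker can send much less than a full vector. Lemma 4 uses this idea. Lemma 5 and Corollary 7 compute many products at once by multiplying interpolating polynomials, as in packed secret sharing [5] and Lagrange coded computing [6].

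### B. Data Shuffling and Local Recovery

Coded shuffling [1] builds on coded caching [7], and its limits are studied in [8], [9]. There, a worker must recover its whole batch. We require only that the master recover weighted sums over batches, so those lower bounds do not apply. Compressed coded distributed computing [10] also exploits linear aggregation, with uncoded input storage.

The parity in our toy example is the multi-access caching transmission of Muralidhar, Katyal and Rajan [11], which we store instead of transmitting. We restrict it to a Nisan–Wigderson design [12] so that the idea of [4] applies. What is new here is the resulting reduction from many layouts to few, and its iteration at bounded total cost.

Codes with disjoint recovery sets [13] also let one coded copy imitate several. If the recovery sets have bounded size, the storage of such a code must grow with their number [14], [15]. Those bounds count the nodes contacted. Our decoder contacts many nodes but shares each response among many outputs.

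## III. Coded Layouts

### A. Setup and Notation

The data is a vector $\mathbf a\in\mathbb R^N$. A *layout* is a partition of $[N]=\{1,\dots,N\}$ into *batches* $B_1,\dots,B_G$. It is *$\gamma$-fine* if every batch has at most $\gamma N$ elements, which forces $G,N\ge1/\gamma$. A *query* to the layout is a weight vector $\mathbf x\in\mathbb R^N$. Its $G$ *outputs* are
$$y_g=\sum_{j\in B_g}x_ja_j,\qquad g\in[G].$$

For example, let $\mathbf a$ list the nonzero entries of a dense or sparse matrix. Then $\mathbf A\mathbf x$ is a query to the row layout, and $\mathbf A^T\mathbf z$ is a query to the column layout.

**Definition 1 (Layout code).** Consider $P$ layouts with $G_1,\dots,G_P$ batches. A *linear layout code* on $n$ workers has storage $s$, downloads $d_1,\dots,d_P$ and threshold $k$ if:

- each worker stores at most $s$ linear functions of $\mathbf a$;
- on a query to layout $p$, each worker returns at most $d_p$ linear combinations of its stored numbers; and
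- the responses of any $k$ workers determine all outputs.

Workers answer in one round without knowing who straggles. The layouts, the code and the weights are public, just as the input vector is multicast to all workers in [1].

We define the *storage overhead* and the *download overhead* by
$$\sigma=\frac{ks}{N},\qquad \beta=\max_p\frac{kd_p}{G_p}.$$
Both are at least 1.

Our construction adds parities to the data and then treats them as data. To track this, we divide the entries of $\mathbf a$ into $n$ equal parts, called *homes*. An *item* is a linear function of the entries of one home. Distinct items may be equal as functions, and may be zero.

An *instance of size $M$* consists of $M$ items, $M/n$ for each home, together with some layouts of these items. It is $\gamma$-fine if every batch has at most $\gamma M$ items. Queries to an instance are weighted sums of items.

Throughout, $o(1)$ denotes a quantity that tends to zero with $\gamma$, uniformly over instances, when the other parameters of the construction are fixed.

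**Lemma 3 (Balancing).** *Consider a $\gamma$-fine layout of $M$ items with $G$ batches, any partition of the items into classes, and a set of $T$ types. The batches can be given types so that:*

1. *each type has at most $G/T+G\sqrt{3\gamma}$ batches; and*
2. *for each class $C$ and each type, at most $|C|/T+M\sqrt{3\gamma}$ items of $C$ lie in batches of that type.*

*Proof.* Choose the types independently and uniformly. The variances of the counts in (1) sum to at most $G\le\gamma G^2$. Those of the counts in (2) sum to at most $\sum_{B,C}|B\cap C|^2\le\gamma M^2$. By Markov's inequality, each of the two sums of squared deviations exceeds three times its bound with probability at most $1/3$. Some assignment therefore satisfies both claims. ∎

### B. Reducing the Number of Layouts

The next lemma is the main step. It replaces the number of layouts by its square root, with overheads that tend to 1 as that number grows.

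**Lemma 4 (Layout reduction).** *Fix $n$, a power of two $Q\ge8$, and $\gamma',\eta>0$. For sufficiently small $\gamma$, every $\gamma$-fine instance of size $M$ with $P\le Q^4$ layouts yields a $\gamma'$-fine instance with $Q^2$ layouts and the following properties.*

1. *Its items are the old items and at most $2PM/Q^5$ parities.*
2. *The $G$ outputs of any old query are linear functions of the outputs of new queries. These new queries have at most $\left(\frac{Q}{Q-4}+\eta\right)G$ outputs in total.*
3. *The number of parities and the new layouts depend on the old instance only through $M$, $P$ and the homes. Only the values of the parities depend on the old layouts.*

*Proof.* Put $L=Q-4$, $\Lambda=\mathbb F_Q^2$, $m=Q^2$ and $H=\lceil2/\gamma'\rceil$.

A *pattern* is the graph $S\subset\Lambda$ of a polynomial over $\mathbb F_Q$ of degree at most 4. There are $Q^5$ patterns, each has $Q$ points, and each point lies in $Q^4$ patterns. Distinct patterns share at most four points, so
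$$|S\setminus S'|\ge L\qquad\text{for }S\ne S'.\tag{1}$$

*New layouts.* Every item receives a *label* $h\in[H]^\Lambda$. The old items of each home are spread over the $H^m$ labels as evenly as possible, without reference to the old layouts. The parities are labeled below.

For each $c\in\Lambda$, the new layout $c$ partitions the items according to $h_c$. We write $B(c,v)$ for the batch of items with $h_c=v$.

*Parities.* We treat each old layout separately. Give each of its batches a type $(S,u,\ell)$, where $S$ is a pattern, $u\in[H]^S$, and $\ell\in[L]$ is called the *slot*. There are $T=Q^5H^QL$ types. We assign them by Lemma 3, with one class for each pair of a home and a label.

Consider an old item with label $h$ in a batch of type $(S,u,\ell)$. We say that it has pattern $S$, and we define its *address* $z\in[H]^\Lambda$ by
$$z_c=\begin{cases}u_c,&c\in S,\\ h_c,&c\notin S.\end{cases}$$

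Fix a home, a pattern and an address. The items that match them come from $H^Q$ labels and $L$ types. By Lemma 3, their number is at most
$$H^QL\cdot(1+o(1))\frac{M}{nH^mT}=(1+o(1))\frac{M}{nH^mQ^5}\le b,\qquad b:=\left\lfloor\frac{2M}{nH^mQ^5}\right\rfloor .$$

The items with a given home and address $z$ can therefore be arranged into $b$ groups, each with at most one item of each pattern. The sum of each group becomes a parity with that home and with *label* $z$. An empty group gives the zero item.

This adds $nH^mb\le2M/Q^5$ parities per old layout, equally many for every home and label. Properties 1 and 3 follow. If $M'$ is the new size, each new batch has at most $M'/H+nH^{m-1}\le2M'/H$ items for small $\gamma$. Hence the new instance is $\gamma'$-fine.

*Answering a query.* For each pair $(S,u)$, arrange the batches of types $(S,u,1),\dots,(S,u,L)$ into *bundles*, each with at most one batch per slot. By Lemma 3, $(1+o(1))G/T$ bundles per pair suffice. The outputs of one bundle form the vector
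$$\mathbf y=\sum_w x_w\,w\,\mathbf e_{\ell(w)}\in\mathbb R^L,$$
where $w$ runs over the items in the bundle and $\ell(w)$ is the slot of its batch.

Let such an item $w$ have address $z$. Write
$$w=\pi-\sum_{w'}w',\tag{2}$$
where $\pi$ is the parity of its group and $w'$ runs over the other members. We claim that every item on the right of (2) lies in at least $L$ of the $Q$ batches $B(c,u_c)$, $c\in S$.

The parity has label $z$, and $z_c=u_c$ on $S$, so it lies in all of them. An item $w'$ has a pattern $S'\ne S$, and its label agrees with $z$ outside $S'$. It therefore lies in $B(c,u_c)$ for every $c\in S\setminus S'$. The claim follows from (1).

Fix vectors $\mathbf v_c\in\mathbb R^L$, $c\in\Lambda$, any $L$ of which are linearly independent (Vandermonde vectors will do). Substitute (2) into $\mathbf y$. Each resulting term is one item times a known vector in $\mathbb R^L$. Expand that vector in $L$ of the vectors $\mathbf v_c$, $c\in S$, for which $B(c,u_c)$ contains the item. Collecting terms gives
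$$\mathbf y=\sum_{c\in S}\lambda_c\mathbf v_c,$$
where $\lambda_c$ is a weighted sum of the items of $B(c,u_c)$. Thus a bundle needs one weighted sum from each of $Q$ new batches.

A given batch $B(c,v)$ is used by $Q^4H^{Q-1}$ pairs $(S,u)$. The number of sums requested from it is at most
$$Q^4H^{Q-1}\cdot(1+o(1))\frac GT=(1+o(1))\frac{G}{QHL}.$$
The batches of one layout are disjoint, so one query supplies an arbitrary weighted sum from each of them. Hence this many queries to each of the $Q^2$ new layouts suffice. Each query has $H$ outputs, for a total of $(1+o(1))GQ/L$. This proves property 2. ∎

### C. Serving One Layout with Little Redundancy

From now on, worker $i$ stores the entries of home $i$. It then knows every item of that home, including all parities created by Lemma 4, at no further cost.

**Lemma 5 (One layout).** *Fix integers $1\le t<n$. Consider one layout, with $G$ batches, of a sufficiently fine instance of size $M$. With at most $8M/(nt)$ additional stored numbers per worker, every query can be answered with download at most $4.05\,tG/n$ per worker, despite any $\lfloor n/(2t)\rfloor$ stragglers.*

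*Proof.* Call each $t$-subset of the workers a *team*. Put $V=\binom nt$ and $L=\lceil V/4\rceil$. Choose distinct real numbers $\alpha_1,\dots,\alpha_L$, and distinct real numbers $\theta_R$ indexed by the teams $R$.

*Storage.* Give each batch a slot in $[L]$ by Lemma 3, with the homes as classes. Arrange the items of each home into $b=(1+o(1))M/(nL)$ blocks, each with at most one item per slot. We take $b$ to be a multiple of $t+1$.

For block $j$ of home $i$, let $f_{ij}$ be the polynomial of degree less than $L$ whose value at $\alpha_\ell$ is the item in slot $\ell$, or zero if there is none. Worker $i$ knows $f_{ij}$. For each set $U$ of $t+1$ workers and each $j\in[b]$, define
$$\pi_{U,j}=\sum_{i\in U}f_{ij}(\theta_{U\setminus\{i\}}).$$
Store it at two members of $U$, rotating the pair cyclically with $j$. Each worker then stores
$$\binom{n-1}{t}\frac{2b}{t+1}\le(8+o(1))\frac{M}{n(t+1)}\le\frac{8M}{nt}$$
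additional numbers.

For every team $R$, each value $f_{ij}(\theta_R)$ is a sum of numbers known to individual members of $R$. This is clear if $i\in R$. Otherwise put $U=R\cup\{i\}$, so that
$$f_{ij}(\theta_R)=\pi_{U,j}-\sum_{i'\in R}f_{i'j}(\theta_{U\setminus\{i'\}}).$$
At least one of the two holders of $\pi_{U,j}$ belongs to $R$.

*Responses.* Arrange the batches into $(1+o(1))G/L$ bundles, each with at most one batch per slot, and fix a bundle. Let $g_{ij}$ be the polynomial of degree less than $L$ defined as follows. Its value at $\alpha_\ell$ is the weight of the item in slot $\ell$ of block $(i,j)$ if that item lies in the bundle, and is zero otherwise. The polynomial
$$F=\sum_{i,j}g_{ij}f_{ij}$$
has degree at most $2L-2$, and the values $F(\alpha_\ell)$ are the outputs of the bundle.

The $g_{ij}$ are public. Hence $F(\theta_R)$ is a sum of $t$ numbers, one computed by each member of $R$. Every worker sends these numbers for all bundles and all of its teams. Its download is
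$$\frac{tV}{n}\cdot(1+o(1))\frac GL\le(4+o(1))\frac{tG}{n}.$$

*Decoding.* A straggler belongs to $tV/n$ teams. With at most $n/(2t)$ stragglers, at least $\lceil V/2\rceil\ge2L-1$ teams respond in full. The master interpolates $F$ from their values. ∎

### D. Main Results

**Theorem 6 (Coded layouts).** *For all positive integers $n$, $t$ and $P$, there is $\gamma>0$ such that any $P$ layouts that are $\gamma$-fine admit a linear layout code with*
$$s\le\Big(1+\frac{700}{t}\Big)\frac Nn,\qquad d_p\le9t\,\frac{G_p}{n},\qquad k=n-\Big\lfloor\frac n{2t}\Big\rfloor .$$

The number of layouts affects only the required fineness. Taking $t=\lceil700/\epsilon\rceil$ gives the achievability part of Theorem 1.

*Proof.* Pad the data with fewer than $n$ zeros, so that $n$ divides its length. For small $\gamma$, this changes the length by a factor $1+o(1)$ and leaves the layouts as fine as we need.

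If $t\ge n$, each worker returns its own contribution to every output, and the bounds hold. Assume therefore that $t<n$.

Let $Q_1=8$ and $Q_{j+1}=Q_j^2$, and choose $J$ with $Q_J^4\ge P$. Apply Lemma 4 with $Q=Q_J,Q_{J-1},\dots,Q_1$ in turn. This is permitted because the step with $Q_{j+1}$ leaves $Q_{j+1}^2=Q_j^4$ layouts. The final instance has 64 layouts, and we apply Lemma 5 to each of them.

The fineness parameters are chosen in the opposite order. Lemma 5 fixes the fineness needed at the end, and each use of Lemma 4 fixes the fineness needed one step earlier.

The size of the instance grows by a factor of at most
$$\prod_{j\ge1}\Big(1+\frac2{Q_j}\Big)=\frac54\cdot\frac{33}{32}\cdot\frac{2049}{2048}\cdots<1.3.$$
Each worker therefore stores at most $(1+64\cdot8\cdot1.3/t)\lceil N/n\rceil\le(1+700/t)N/n$ numbers.

For the download, we have
$$\prod_{j\ge1}\frac{Q_j}{Q_j-4}=2\cdot\frac{16}{15}\cdot\frac{1024}{1023}\cdots<2.14.$$
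With $\eta$ small enough, a query to layout $p$ becomes a list of queries to the final instance with at most $2.2\,G_p$ outputs in total. Their weights do not depend on the data, so all of them are answered in one round. Each worker sends at most $4.05\cdot2.2\,tG_p/n\le9tG_p/n$ numbers. Lemma 5 gives the threshold. ∎

Any number of stragglers can be tolerated, at a larger download that is still constant.

**Corollary 7 (Arbitrary threshold).** *Let $1\le k\le n$ and $0<\epsilon\le1$. For every $P$, any $P$ sufficiently fine layouts admit a linear layout code with threshold $k$, $\sigma\le1+\epsilon$ and $\beta=O(1/\epsilon^2)$. The implied constant is absolute.*

*Proof.* Put $L=\lceil\epsilon k/4\rceil$ and $D=k-L+1\ge(1-\epsilon/4)k$. Apply Theorem 6 to $D$ simulated workers with $t=\lceil2100/\epsilon\rceil$, and let $\mathbf Z_1,\dots,\mathbf Z_D$ be their stored vectors.

Choose distinct reals $\alpha_1,\dots,\alpha_D$ and distinct reals $\theta_1,\dots,\theta_n$. Let $\mathbf f$ be the vector polynomial of degree less than $D$ with $\mathbf f(\alpha_v)=\mathbf Z_v$. Worker $i$ stores $\mathbf f(\theta_i)$, so
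$$\sigma\le\frac{1+\epsilon/3}{1-\epsilon/4}\le1+\epsilon.$$

Consider at most $L$ simulated workers and one response $\langle\mathbf c_v,\mathbf Z_v\rangle$ from each. Interpolate $\mathbf g(\alpha_v)=\mathbf c_v$ on these workers with degree less than $L$. The polynomial $\langle\mathbf g,\mathbf f\rangle$ has degree at most $k-1$, so one evaluation from each of any $k$ workers yields all these responses. The download per worker is at most
$$\Big\lceil\frac DL\Big\rceil\frac{9tG_p}{D}\le9t\Big(\frac1L+\frac1D\Big)G_p=O(\epsilon^{-2})\frac{G_p}k.\qquad∎$$

**Remark 1 (Cost of the construction).** The fineness requirement is severe. In Lemma 5, $1/\gamma$ is $n^{O(t)}$, and each use of Lemma 4 raises it to a power $O(Q^2)$. The batches must therefore far outnumber the workers. The constants are not optimized, and we do not bound the workers' arithmetic independently of $P$. Theorem 6 makes no claim about running time.

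### E. Lower Bounds

For the converse, let the data be a tensor in $(\mathbb R^G)^{\otimes P}$ with $P\ge2$, so that $N=G^P$. Layout $p$ groups the entries by their $p$th index. These *tensor layouts* are $(1/G)$-fine.

**Theorem 8 (Converse).** *Fix $k$, $\sigma$ and $\beta$. Suppose that for every $P\ge2$ and arbitrarily large $G$, the tensor layouts admit a linear layout code with threshold $k$ and overheads at most $\sigma$ and $\beta$. Then*
$$\frac1\sigma+\frac1\beta\le1+\frac1k.\tag{3}$$
*If the workers store only uncoded entries, then also $\sigma\beta\ge k/2$.*

*Proof.* Fix $k$ workers and a subset $I$ of $j$ of them. Put $d=\beta G/k$. Let $\mathcal V$ be the space of tensors on which the storage of the other $k-j$ workers vanishes. We first show that
$$\dim\mathcal V\le(jd)^P+Pjd.\tag{4}$$

Fix $p$. Write $\mathbf A_{(p)}$ for the $G\times G^{P-1}$ matrix whose rows are the batches of layout $p$. For a vector $\mathbf x$, define $M_{\mathbf x}:\mathcal V\to\mathbb R^G$ by $M_{\mathbf x}\mathbf A=\mathbf A_{(p)}\mathbf x$. This is a query to layout $p$. On $\mathcal V$, its outputs are determined by the at most $jd$ linear responses of $I$. Hence $M_{\mathbf x}$ has rank at most $jd$.

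We use a classical maximal-rank argument (see Flanders [16]). Choose $\mathbf x_0$ for which the rank $\rho$ is largest, and let $\mathcal V_p$ and $Y_p$ be the kernel and image of $M_{\mathbf x_0}$. We claim that $M_{\mathbf x}\mathcal V_p\subseteq Y_p$ for all $\mathbf x$.

Suppose instead that $\mathbf A\in\mathcal V_p$ and $M_{\mathbf x}\mathbf A\notin Y_p$. Choose $\mathbf A_1,\dots,\mathbf A_\rho\in\mathcal V$ whose images under $M_{\mathbf x_0}$ form a basis of $Y_p$. For small $\tau\ne0$, the vectors $M_{\mathbf x_0+\tau\mathbf x}\mathbf A_l$ and
$$\tau^{-1}M_{\mathbf x_0+\tau\mathbf x}\mathbf A=M_{\mathbf x}\mathbf A$$
are linearly independent. This contradicts the maximality of $\rho$.

Thus every column of $\mathbf A_{(p)}$ lies in $Y_p$ when $\mathbf A\in\mathcal V_p$. It follows that $\bigcap_p\mathcal V_p\subseteq Y_1\otimes\cdots\otimes Y_P$. This intersection has codimension at most $Pjd$ in $\mathcal V$, which proves (4).

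Dividing (4) by $N$ gives
$$\frac{\dim\mathcal V}{N}\le\Big(\frac{\beta j}{k}\Big)^P+P\beta\,G^{1-P}.\tag{5}$$
If $\beta j<k$, the right side vanishes when we let $G\to\infty$ and then $P\to\infty$.

To prove (3), take $j=\lceil k/\beta\rceil-1$. Since $\dim\mathcal V\ge N-(k-j)s$, inequality (5) gives $\sigma(1-j/k)\ge1$. As $j\ge k/\beta-1$, we obtain (3).

For uncoded storage, take $j=\min\{k,\lfloor2\sigma\rfloor\}$. At least half of the entries have at most $j$ copies among the $k$ workers. Some $j$-set $I$ therefore holds all of these copies for at least $N/\big(2\binom kj\big)$ entries. For this set, $\dim\mathcal V/N$ is bounded below independently of $G$ and $P$. By (5), $\beta j\ge k$, and hence $2\sigma\beta\ge k$. ∎

**Corollary 9 (Optimal order).** *Let $k=n$ and $0<\epsilon\le1$. Consider linear codes with $\sigma\le1+\epsilon$. The smallest download overhead attainable for every number of sufficiently fine layouts is $\Theta(\min\{n,1/\epsilon\})$. With uncoded storage it is $\Theta(n)$.*

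*Proof.* Inequality (3) gives $1/\beta\le\epsilon+1/n$, and uncoded storage requires $\beta\ge n/4$. Theorem 6 attains $O(1/\epsilon)$, and a plain partition of the entries attains $n$. ∎

**Remark 2 (Nonlinear codes).** Inequality (3) also holds when the storage maps, and the responses and decoders for each fixed query, are differentiable. Differentiating at $\mathbf a=\mathbf 0$ yields a linear code with the same parameters. Some regularity assumption is needed, since otherwise a single real number can encode the whole data set.

## IV. Virtual Shuffling

### A. Setup

We now let the layouts arrive one at a time. As in the shuffling model of [1], the master holds the whole data set and future layouts are unknown. When a layout is announced, the master sends an update to each worker. The workers must then answer queries to that layout until the next one arrives. We call this a *virtual shuffle*, because no worker has to recover any batch.

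### B. Main Result

**Theorem 10 (Virtual shuffling).** *For all positive integers $n,t$ and every $\delta>0$, there are $\gamma>0$ and a linear scheme with the following guarantees for every sequence of $\gamma$-fine layouts.*

1. *Each worker stores at most $(1+\delta)(1+700/t)N/n$ numbers.*
2. *After the initial placement, each new layout costs at most $\delta N$ numbers, summed over unicast messages to all workers.*
3. *Each query to the current layout, with $G$ batches, has download at most $10tG/n$ per worker and tolerates any $\lfloor n/(2t)\rfloor$ stragglers.*

For comparison, with one copy of storage and many workers, the coded shuffle of [1] multicasts about half of the data in every iteration. That scheme delivers one large batch to each worker and permits arbitrary local computation. Theorem 10 shows that this cost can be almost entirely avoided when the batches are fine and only weighted sums over them are needed.

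*Proof.* Choose a power of two $Q\ge64$ with $2n/Q^5\le\delta$. Let $\gamma'$ be the fineness that Theorem 6 requires for $n$, $t$ and $Q^2$ layouts.

Apply Lemma 4 to the current layout, with a single home and $P=1$. It appends at most $2N/Q^5$ parities to the data and produces $Q^2$ layouts of the extended vector. By property 3 of that lemma, the length of this vector and these $Q^2$ layouts are the same whichever layout is current.

Fix once and for all a code from Theorem 6 for these $Q^2$ layouts, treating every coordinate of the extended vector as independent data. Set the parities to zero initially. The extended vector has length at most $(1+\delta)N$, which proves the first claim.

When a layout arrives, only the parity values change. The master sends every worker the list of differences, at a total cost of at most $2nN/Q^5\le\delta N$. Since storage is linear, a worker updates itself by adding a known multiple of each difference to each stored number. It can process the differences one at a time. This proves the second claim.

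By Lemma 4 and Theorem 6, the download per worker is at most $9t\,(64/60+\eta)G/n\le10tG/n$ for small $\eta$. The straggler tolerance is that of Theorem 6. ∎

## V. Conclusion

For weighted sums over sufficiently fine batches, neither storage nor download has to grow with the number of layouts. With $1+\epsilon$ coded copies, the optimal download overhead of linear codes is $\Theta(\min\{n,1/\epsilon\})$, while uncoded storage needs $\Theta(n)$. A layout that was not known in advance costs an arbitrarily small fraction of the data to install.

Several questions remain open. We match (3) only in order of magnitude, and we do not know whether $1/\sigma+1/\beta=1$ is attainable in the limit of many workers. For an arbitrary threshold, our bounds on the download are $\Omega(\min\{k,1/\epsilon\})$ and $O(1/\epsilon^2)$. Finally, a practical version would need much smaller constants, far fewer batches, and a bound on the workers' arithmetic.
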